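\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Multilevel Monte Carlo is a near-optimal quadrature for invariant measures of contractive SDEs in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of computing expectations under the invariant measure of $dX_t=b(X_t)dt+\sqrt2\,dW_t$ in $\R^d$. The drift is Lipschitz and strongly contractive with fixed constants, and $|b(0)|\le\sqrt d$. It need not be smooth or a gradient. We construct a multilevel Monte Carlo (MLMC) estimator that integrates any $1$-Lipschitz function with root mean square error $\varepsilon$ using $\mathcal O(d^{1/4}\varepsilon^{-2}\log^5(2d))$ drift evaluations. The main step is a uniform in time bound $\mathcal O(h^2+dh^4)$ on the MLMC variance at step size $h$, where strong error analysis gives $\mathcal O(dh^2)$. We also prove a converse. For large $d$ and $\exp(-d^{1/50})\le\varepsilon\le1/2$, every randomised method that chooses its nodes without looking at the integrand has cost $\Omega(d^{1/4}\varepsilon^{-2}/\log^{12}(d/\varepsilon))$, already when $b(x)+x$ is $\frac12$-Lipschitz. If the drift is observed with unbiased noise of total variance at most $\sigma^2$, both bounds hold, up to logarithms, with $d^{1/4}+\sigma^2$ in place of $d^{1/4}$.
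\end{abstract}

\section{Introduction}

Let $\pi$ be the invariant measure of the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sqrt2\,dW_t,\qquad X_t\in\R^d,
\end{equation}
with a Lipschitz and strongly contractive drift. We want to compute $\pi(g)=\int g\,d\pi$ for a Lipschitz function $g$ with root mean square error $\varepsilon$. If $b=\nabla U$, then $\pi\propto e^U$ and many sampling methods apply. For a general drift there is no formula for the density, and evaluations of $b$ are our only access to $\pi$.

Giles, Majka, Szpruch, Vollmer and Zygalakis \cite{GMSVZ} extended multilevel Monte Carlo (MLMC) \cite{Giles} to this problem by refining the step size and lengthening the time horizon together. For smooth strongly concave potentials they reached the cost $\mathcal O(\varepsilon^{-2})$ without an accept/reject step. For stochastic gradient Langevin dynamics (SGLD) \cite{WT} they reached $\mathcal O(\varepsilon^{-2}|\log\varepsilon|^3)$. Related estimators appear in \cite{PP,FG,MSS}. In high dimension, what matters is then the factor in front of $\varepsilon^{-2}$, which is the price of one effective sample. Our aim is to determine it.

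Most known bounds on this factor concern gradient drifts. It is of order $d$, up to logarithms, for the multilevel Euler method of Eg\'ea and Panloup \cite{EP}. Ge, Lee and Lu \cite{GLL} combine MLMC with the kinetic randomised midpoint method \cite{SL}, whose step count scales as $d^{1/3}$. Chada, Leimkuhler, Paulin and Whalley \cite{CLPW} reach $d^{1/4}$ with kinetic dynamics under a condition on third derivatives. High-accuracy samples now cost $d^{1/5}$ gradients up to logarithms \cite{CCLZ}. At constant accuracy and condition number two, the cost of a sample lies between $\exp(\Omega(\log^{1/3}d))$ \cite{ZS} and $d^{o(1)}$ \cite{OpenAI}. These sublinear upper bounds use the gradient structure. For a general Lipschitz drift, the best bound we know of comes from randomised schemes of strong order one \cite{KW}. Their error $h\sqrt d$ leads to the MLMC cost $\sqrt d\,\varepsilon^{-2}$, up to logarithms.

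Knowing the cost of one sample would not settle the question. A scheme can be much more accurate in law than along paths \cite{Davie,KN,SN}, but MLMC needs a coupling that can be simulated. Without one, a Wasserstein error of $h^2\sqrt d$ only gives the cost $d^{1/4}\varepsilon^{-5/2}$. In the other direction, an estimator may use signed weights and share work between samples. When $\varepsilon$ is small, it can even afford to compute many full Jacobians of $b$.

Our contributions are as follows. They concern drifts with fixed contraction and Lipschitz constants and $|b(0)|\le\sqrt d$, and $1$-Lipschitz integrands.
\begin{enumerate}
\item A scheme whose output $x^h$ satisfies $\E|g(x^h)-g(X_0)|^2\le C(h^2+dh^4)$, where $X$ is the stationary solution driven by the \emph{same} Brownian motion (Theorem \ref{th:var}).
\item An MLMC estimator of cost $\mathcal O(d^{1/4}\varepsilon^{-2}\log^5(2d))$, and an unbiased version (Theorem \ref{th:cost}).
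\item A lower bound that matches this cost up to logarithms, for large $d$ and $\exp(-d^{1/50})\le\varepsilon\le1/2$, already when $b(x)+x$ is $\frac12$-Lipschitz (Theorem \ref{th:lower}). It covers all methods whose nodes do not depend on values of $g$. Without that restriction we prove the lower bound at constant accuracy only.
\item The corresponding cost $(d^{1/4}+\sigma^2)\varepsilon^{-2}$, up to logarithms, when the drift has unbiased noise of total variance at most $\sigma^2$. The lower bound has the same restrictions (Theorem \ref{th:sg}).
\end{enumerate}
In particular, in view of \cite{CCLZ}, an effective sample is polynomially more expensive for general drifts than for gradients.

Section \ref{sec:prel} fixes the setting and proves an analyticity property of the stationary solution. Section \ref{sec:mlmc} presents and analyses the algorithm. The lower bound is in Section \ref{sec:lower}, and noisy drifts are treated in Section \ref{sec:sg}.

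\section{Preliminaries}\label{sec:prel}

\subsection{Quadrature rules and their cost}

Fix $0<m\le L$. We call a drift \emph{admissible} if, for all $x,y\in\R^d$,
\begin{itemize}
\item[]\textbf{HB0}\quad $\langle b(x)-b(y),x-y\rangle\le-m|x-y|^2$,
\item[]\textbf{HB1}\quad $|b(x)-b(y)|\le L|x-y|$ and $|b(0)|\le\sqrt d$.
\end{itemize}
Constants $c,C>0$ depend only on $m$ and $L$ and may change from line to line. We write $\|\cdot\|$ for operator norms, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, and $\cW_2$ for the $2$-Wasserstein distance.

\begin{definition}\label{def:rule}
A quadrature rule of cost $N$ is a randomised algorithm of the following form. It evaluates $b$ at no more than $N$ adaptively chosen points. It then selects at most $N$ nodes, receives the values of $g$ there, and returns any measurable function of everything it has seen. Its error is the supremum, over admissible $b$ and $1$-Lipschitz $g$, of the root mean square distance between the output and $\pi(g)$.
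\end{definition}

This covers ergodic averages, MLMC, extrapolation, importance sampling and quasi-Monte Carlo, whenever their design does not use values of $g$.

\subsection{Properties of SDEs with contractive drifts}

By \textbf{HB0}, two solutions with the same noise approach each other at rate $e^{-mt}$. Sending the starting time to $-\infty$ gives a stationary solution $(X_t)_{t\in\R}$ driven by a two-sided Brownian motion. Let $P_t$ be the transition semigroup and $\cL=\Delta+b\cdot\nabla$ its generator. It\^o's formula and $|\nabla P_tg|\le e^{-mt}$ give, for $1$-Lipschitz $g$,
\begin{equation}\label{eq:mom}
\E|X_0|^2+\|b\|_\pi^2\le Cd,\qquad \Var_\pi(g)=2\int_0^\infty\|\nabla P_tg\|_\pi^2\,dt\le\frac1m .
\end{equation}

Until the end of Section \ref{sec:unif} we assume that $b$ and $g$ are smooth, with bounded derivatives of every positive order. Mollification preserves $m$, $L$ and the Lipschitz constant of $g$, and it converges uniformly. Our constants involve no higher derivatives, so Theorem \ref{th:var} passes to the limit. Let $C_b^\infty$ denote the bounded functions with bounded derivatives of all orders.

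We first show that $\cL$ is sectorial with an angle independent of $d$. For linear drifts this is classical \cite{CFMP}.

\begin{lemma}\label{lem:sector}
Let $\phi_0=m/(4L)$. The semigroup extends to a holomorphic contraction semigroup on $L^2(\pi)$ in the sector $|\arg z|<\phi_0$, and
\begin{equation}\label{eq:energy}
\int_0^\infty\|\nabla P_{te^{i\phi}}f\|_\pi^2\,dt\le\|f\|_\pi^2,\qquad|\phi|<\phi_0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $A=(\partial_jb_i)_{ij}$ and $A_t=A(X_t)$. Let $J_{r,t}$ be the Jacobian of the flow. Then $\partial_tJ_{r,t}=A_tJ_{r,t}$, $\partial_rJ_{r,t}=-J_{r,t}A_r$ and $\|J_{r,t}\|\le e^{-m(t-r)}$. The stationary process
\[
M_t=2\int_{-\infty}^tJ_{r,t}A_rJ_{r,t}^\top\,dr
\]
satisfies $\|M\|\le L/m$ and $\dot M=2A+AM+MA^\top$. Also $M+M^\top=-2\int_{-\infty}^t\partial_r(JJ^\top)\,dr=-2I$. We claim that for every vector field $\varphi\in C_b^\infty$,
\begin{equation}\label{eq:stein}
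\mathcal I(\varphi):=\E\big[b(X_0)\cdot\varphi(X_0)-M_0:\nabla\varphi(X_0)\big]=0,\qquad M:\nabla\varphi=\sum_{ij}M_{ij}\partial_j\varphi_i .
\end{equation}
Write $\Phi=\nabla\varphi$ and $\psi=\cL\varphi+A^\top\varphi$. Then $\nabla\psi=\cL\Phi+\Phi A+A^\top\Phi+\sum_k\varphi_k\nabla^2b_k$. Since $M:\nabla^2b_k=-\Delta b_k$,
\begin{align*}
b\cdot\psi-M:\nabla\psi&=b\cdot\cL\varphi+\varphi\cdot(Ab+\Delta b)-M:\cL\Phi-(\dot M-2A):\Phi\\
&=\cL(b\cdot\varphi)-M:\cL\Phi-\dot M:\Phi .
\end{align*}
This is the It\^o drift of the stationary process $(b\cdot\varphi)(X_t)-M_t:\Phi(X_t)$. Hence $\mathcal I(\psi)=0$.

The fields $\varphi_t(x)=\E[J_{0,t}^\top\varphi(X_t)\mid X_0=x]$ lie in $C_b^\infty$ and solve $\partial_t\varphi_t=\cL\varphi_t+A^\top\varphi_t$. So $\mathcal I(\varphi_t)$ is constant in $t$. The second derivative of the flow is at most $\sup\|\nabla^2b\|\,e^{-mt}/m$, so $\varphi_t$ and $\nabla\varphi_t$ tend to zero uniformly. This proves \eqref{eq:stein}.

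Take $\varphi=\bar f\,\nabla f$ with complex $f\in C_b^\infty$. We get $\int\bar f\,\cL f\,d\pi=\E[\nabla f^\top M_0\nabla\bar f]$. This number has real part $-\|\nabla f\|_\pi^2$ and modulus at most $(L/m)\|\nabla f\|_\pi^2$. Therefore
\begin{equation}\label{eq:num}
\operatorname{Re}\Big(e^{i\phi}\int\bar f\,\cL f\,d\pi\Big)\le-\tfrac12\|\nabla f\|_\pi^2,\qquad|\phi|\le\phi_0 .
\end{equation}
The space $C_b^\infty$ is dense and invariant under $P_t$, so it is a core, and \eqref{eq:num} extends to the domain of $\cL$. The first assertion is now the generation theorem for m-sectorial operators \cite[Theorem IX.1.24]{Kato}. For the second, integrate $\frac{d}{dt}\|P_{te^{i\phi}}f\|_\pi^2\le-\|\nabla P_{te^{i\phi}}f\|_\pi^2$.
\end{proof}

\subsection{Analyticity in time}

Although $b(X_t)$ is rough in $t$, at stationarity its conditional mean given the data of a time step is analytic. Let $\mathcal D\subset\mathbb C$ be the union over $\theta\in(0,1)$ of the discs $|z-\theta|<\frac18\sin(\phi_0)\min(\theta,1-\theta)$.

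\begin{lemma}\label{lem:anal}
For every $s>0$, the $L^2$-valued function $\theta\mapsto\E[b(X_{\theta s})\mid X_0,W_s-W_0]$ extends holomorphically to $\mathcal D$, with norm at most $C\sqrt d$.
\end{lemma}

\begin{proof}
Let $f$ be a coordinate of $b$ and let $0<t\le a$. Iterating $f(X_t)=P_tf(X_0)+\sqrt2\int_0^t\nabla P_{t-r}f(X_r)\cdot dW_r$ gives the chaos expansion of Veretennikov and Krylov \cite{VK}. Its $j$-th term is the iterated integral over $t_1<\dots<t_j<t$ with kernel
\[
2^{j/2}\big(P_{t_1}\nabla P_{t_2-t_1}\cdots\nabla P_{t-t_j}f\big)(X_0).
\]
Put $\xi=(W_a-W_0)/\sqrt a$, and let $H_j$ be the Hermite tensors, so that $\E|\langle T,H_j(\xi)\rangle|^2\le j!\,|T|^2$. Conditioning the expansion gives the orthogonal series
\begin{gather*}
\E[f(X_t)\mid X_0,\xi]=\sum_{j\ge0}(2/a)^{j/2}\langle T_j(t)(X_0),H_j(\xi)\rangle,\\
T_j(t)=t^j\int_{0<r_1<\dots<r_j<1}P_{tr_1}\nabla P_{t(r_2-r_1)}\cdots\nabla P_{t(1-r_j)}f\,dr .
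\end{gather*}
By \eqref{eq:num}, $\nabla P_z$ is holomorphic and has norm $\mathcal O(|z|^{-1/2})$ on smaller sectors. So $T_j$ is holomorphic for $|\arg t|<\phi_0$. Apply Cauchy--Schwarz on a simplex of volume $|t|^j/j!$, and then apply \eqref{eq:energy} $j$ times. This gives $\|T_j(t)\|_\pi^2\le|t|^j\|f\|_\pi^2/j!$. For $|t|\le a/4$ the series thus converges uniformly, with squared norm at most $2\|f\|_\pi^2$.

Now fix $\theta$, and put $t_0=s\min(\theta,1-\theta)/8$, $r=\theta s-t_0$ and $a=s-r$. By the Markov property,
\[
\E[f(X_{r+t})\mid X_0,W_s-W_0]=\E\big[\,\E[f(X_{r+t})\mid X_r,W_s-W_r]\bigm|X_0,W_s-W_0\big].
\]
The disc $|t-t_0|<t_0\sin\phi_0$ lies in the sector and in $\{|t|\le a/4\}$. By stationarity, the inner expectation extends to this disc with the bound above. The outer expectation is a contraction. The extensions for different $\theta$ agree where they overlap. Sum over coordinates and use \eqref{eq:mom}.
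\end{proof}

\section{MLMC in high dimension}\label{sec:mlmc}

\subsection{Description of the algorithm}

Throughout, $0<h\le h_*$, where $h_*$ is a small constant depending on $m$ and $L$.

\begin{lemma}\label{lem:quad}
There is a random rule with at most $C\log^2(1/h)$ points $\theta_j\in(0,1)$, and positive weights $w_j$ of sum one, with the following properties for Hilbert space valued $f$.
\begin{itemize}
\item[(i)] If $f$ is bounded and measurable, then $|\E\sum_jw_jf(\theta_j)-\int_0^1f|\le Ch^3\sup_{[0,1]}|f|$.
\item[(ii)] If $f$ is holomorphic on $\mathcal D$, then $|\sum_jw_jf(\theta_j)-\int_0^1f|\le Ch^3\sup_{\mathcal D}|f|$ for every realisation.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta(u)=1/(1+e^{-u})$. For $|y|\le1$ we have $|\theta'(u+iy)|\le C\min(\theta(u),1-\theta(u))\le Ce^{-|u|}$. So $\theta$ maps some strip $|\operatorname{Im}u|\le c_1$ into $\mathcal D$. Put $u_{\max}=3\log(1/h)$ and $a=2\pi c_1/u_{\max}$. Let $u_j=a(j+U)$ with $U$ uniform on $[0,1]$. Keep the indices with $|u_j|\le u_{\max}$, and set $\theta_j=\theta(u_j)$ and $\tilde w_j=a\theta'(u_j)$.

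The mean of $\sum_j\tilde w_j\delta_{\theta_j}$ is Lebesgue measure on $[\theta(-u_{\max}),\theta(u_{\max})]$. This gives (i) for $\tilde w$. For a holomorphic function bounded by $Ke^{-|\operatorname{Re}u|}$ in the strip, the infinite trapezoidal rule has error at most $CKe^{-2\pi c_1/a}=CKh^3$ \cite[Theorem 5.1]{TW}. Truncation adds at most $CKh^3$. Applied to $\theta'\cdot(f\circ\theta)$, this gives (ii) for $\tilde w$. Taking $f=1$ shows that $\sum_j\tilde w_j=1+\mathcal O(h^3)$, so we may normalise the weights.
\end{proof}

\paragraph{One step.} Let $B_s=\sqrt2(W_{t+s}-W_t)$ be the noise on the step $[t,t+h]$. Draw two fresh independent copies $(\theta_j,w_j)$ and $(\theta'_j,w'_j)$ of the rule. From the current point $x$, perform two Picard iterations:
\begin{equation}\label{eq:scheme}
\begin{split}
Y^0_s&=x+s\,b(x)+B_s,\\
Y^1_s&=x+s\sum_jw'_j\,b(Y^0_{\theta'_js})+B_s,\\
S(x)&=x+h\sum_jw_j\,b(Y^1_{\theta_jh})+B_h .
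\end{split}
\end{equation}
This needs $\mathcal O(\log^4(1/h))$ values of $b$ and of $B$. Picard iteration with high-order quadrature is also used, for Hamiltonian dynamics, in \cite{CCLZ}.

\paragraph{The estimator.} Let $n(h)=\lceil4\log(1/h)/(mh)\rceil$. Start from the origin at time $-n(h)h$, and let $x^h$ be the state at time $0$ after $n(h)$ steps. Put $h_\ell=2^{-\ell}h_0$ and
\[
\delta_0=g(x^{h_0}),\qquad\delta_\ell=g(x^{h_\ell})-g(x^{h_{\ell-1}})\quad(\ell\ge1),
\]
where the two paths in $\delta_\ell$ share their Brownian motion. The fine path starts earlier and both end together, which is the coupling in time of \cite{GMSVZ}. With independent copies $\delta_\ell^{(i)}$, the estimator is
\begin{equation}\label{eq:est}
\sum_{\ell=0}^{\ell_*}\frac1{N_\ell}\sum_{i=1}^{N_\ell}\delta_\ell^{(i)} .
\end{equation}

\subsection{One-step error estimates}

A small centred error can be hidden in Gaussian noise to second order. This idea is used in \cite{Davie,KN,SN,CCLZ}. We need a version in which the error depends on that noise and is also tested in a random direction. The entropy argument for the second bound is in the spirit of Russo and Zou \cite{RZ}.

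\begin{lemma}\label{lem:abs}
Let $\xi\sim\mathcal N(0,I_d)$, and let $Z$ be an independent Brownian bridge on $[0,1]$. Let $G(\xi,Z)\in\R^d$ be $C^1$ and $\epsilon$-Lipschitz in $\xi$, with $\epsilon\le\frac12$. Let $H(\xi,Z)\in\R^d$ be $a$-Lipschitz in $\xi$, and $a$-Lipschitz in $Z$ for the supremum norm. Put $Y=\xi+G$ and
\[
\mathcal E=\|\E[H\mid\xi]\|_2+a\big(\|G\|_2+\epsilon\sqrt d\big).
\]
Then $\|\E[H\mid Y]\|_2\le C\mathcal E$. Moreover, $\|p(Y)\cdot H\|_2\le C(\mathcal E+a)$ for every measurable $p$ with $|p|\le1$.
\end{lemma}

\begin{proof}
Let $H^\circ(y,z)=H(y,z)-\E H(y,Z)$. Then $|H(\xi,Z)-H^\circ(Y,Z)|\le|\E[H\mid\xi]|+2a|G|$. So it suffices to prove both bounds for $H^\circ(Y,Z)$.

Let $\mathsf Q$ be the law of $(\xi,Z)$, and let $\mathsf K$ be the relative entropy of the law of $(Y,Z)$ with respect to $\mathsf Q$. For fixed $Z$, the map $\xi\mapsto Y$ is a diffeomorphism. A change of variables and Gaussian integration by parts give
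\[
\mathsf K=\E\big[\tfrac12|G|^2+\tr\nabla_\xi G-\log\det(I+\nabla_\xi G)\big]\le\tfrac12\|G\|_2^2+d\epsilon^2 .
\]
Gaussian concentration gives $\E e^{u\cdot H^\circ(y,Z)}\le e^{a^2|u|^2/2}$ for all fixed $u$ and $y$. We use the entropy inequality $\E\varphi(Y,Z)\le\mathsf K+\log\int e^\varphi d\mathsf Q$ twice.

First take $u(y)=\E[H^\circ(Y,Z)\mid Y=y]$ and $\varphi=(u\cdot H^\circ-|u|^2/2)/a^2$. This gives $\|u(Y)\|_2^2\le2a^2\mathsf K$. Then take $\varphi=(p\cdot H^\circ)^2/(4a^2)$, for which $\int e^\varphi d\mathsf Q\le\sqrt2$. This gives $\|p(Y)\cdot H^\circ(Y,Z)\|_2^2\le4a^2(\mathsf K+1)$.
\end{proof}

Let $X^x_s$ be the exact solution started at $x$ and driven by $B$. Put $\psi(x)=X^x_h$, and let $e(x)=S(x)-\psi(x)$ be the one-step error. For $s\le h$, each of $X^x_s$, $Y^0_s$ and $Y^1_s$ is $2$-Lipschitz in $x$ and in $B$. With $\rho(x)=\sqrt d+|b(x)|$, for fixed $x$ and fixed rules,
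\begin{equation}\label{eq:elem}
\|X^x_s-x\|_2+\|Y^i_s-x\|_2\le Ch^{1/2}\rho(x),\qquad\|Y^i_s-X^x_s\|_2\le Ch^{3/2}\rho(x)\qquad(i=0,1).
\end{equation}
The second bound holds because $X^x_s-Y^0_s$ and $Y^1_s-Y^0_s$ are both $s$ times an average of terms $b(\cdot)-b(x)$. Finally, $\nabla S=I+h\sum_jw_j\nabla b(Y^1_{\theta_jh})+\mathcal O(h^2)$. So \textbf{HB0} and \textbf{HB1} show that $\nabla S$ and $\nabla\psi$ always belong to the convex set of matrices
\begin{equation}\label{eq:class}
\mathcal A=\{A:\ \|A\|\le\varrho,\ \|A-I\|\le Ch\},\qquad\varrho=1-mh/2 .
\end{equation}

\begin{lemma}[One-step errors]\label{lem:step}
Let $x$ be random and independent of the randomness of the step. Let $\lambda\in[0,1]$, $y=\psi(x)+\lambda e(x)$ and $\kappa=h^{5/2}\sqrt d+h\,\cW_2(\Law x,\pi)$. Then
\[
\text{(a) }\ \|\E[e\mid x,y]\|_2\le C\kappa,\qquad
\text{(b) }\ \|p\cdot e\|_2\le C(\kappa+h^{3/2}),\qquad
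\text{(c) }\ \|\E[e\mid x]\|_2\le Ch\kappa .
\]
In (b), $|p|\le1$, and $p$ is a function of $y$ and of variables independent of $x$ and the step.
\end{lemma}

\begin{proof}
We prove (a) and (b) for two errors at once: $\tilde e=e$ with $s=h$, and $\tilde e=Y^1_s-X^x_s$ with any $s\le h$. In both cases put $y=X^x_s+\lambda\tilde e$. By \eqref{eq:mom}, $h^{5/2}\|\rho(x)\|_2\le C\kappa$.

Write $B_{\theta s}=\sqrt{2s}\,(\theta\xi+Z_\theta)$ for $\theta\in[0,1]$, and condition on $x$ and both rules. Then $y=x+sb(x)+\sqrt{2s}\,(\xi+G)$, where $G$ is $\sqrt{s/2}$ times an average of terms $b(\cdot)-b(x)$. So Lemma \ref{lem:abs} applies to $H=\tilde e$, with $\epsilon=Ch$, $a=Ch^{3/2}$ and $\|G\|_2\le Ch\rho(x)$. After squaring and integrating, (a) and (b) reduce to
\begin{equation}\label{eq:cm}
\|\E[\tilde e\mid x,\xi,\text{rules}]\|_2\le C\kappa .
\end{equation}
By \eqref{eq:elem}, $\tilde e$ is within $C\kappa$ in $L^2$ of
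\[
q=s\sum_jw_j\,b(X^x_{\theta_js})-\int_0^sb(X^x_t)\,dt,
\]
where the primed rule is used in the second case. If $x\sim\pi$, Lemmas \ref{lem:anal} and \ref{lem:quad}(ii) bound the conditional mean of $q$ by $Ch^4\sqrt d$ in $L^2$. This conditional mean is $Ch$-Lipschitz in $x$. An optimal coupling of $\Law x$ with $\pi$ now gives \eqref{eq:cm}.

For (c), take $\tilde e=Y^1_s-X^x_s$ and $y_\lambda=X^x_s+\lambda\tilde e$. Then
\[
\E[b(Y^1_s)-b(X^x_s)\mid x]=\int_0^1\E\big[\nabla b(y_\lambda)\,\E[\tilde e\mid x,y_\lambda]\bigm|x\big]\,d\lambda ,
\]
which has $L^2$ norm at most $C\kappa$ by (a). We have $e=q+h\sum_jw_j\big(b(Y^1_{\theta_jh})-b(X^x_{\theta_jh})\big)$, with $s=h$ in $q$. The unprimed rule is independent of $(x,Y^1,X^x)$, so the sum contributes at most $Ch\kappa$ to (c). Finally, $|\E[q\mid x]|\le Ch^4\rho(x)$ by Lemma \ref{lem:quad}(i).
\end{proof}

\subsection{Uniform estimates in time}\label{sec:unif}

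\begin{theorem}\label{th:var}
Let $b$ be admissible, let $g$ be $1$-Lipschitz and let $h\le h_*$. If $x^h$ and the stationary solution $X$ are driven by the same Brownian motion, then
\[
\cW_2(\Law x^h,\pi)\le Ch^2\sqrt d,\qquad\|g(x^h)-g(X_0)\|_2\le C\big(h+h^2\sqrt d\big).
\]
\end{theorem}

The proof uses martingales running in both directions of time, as in the decomposition of Lyons and Zheng \cite{LZ}. The next lemma handles the forward part. It plays the role of the mean-square convergence theorem of \cite{GMSVZ}.

\begin{lemma}\label{lem:sum}
Let $A_0,\dots,A_{n-1}\in\mathcal A$ be arbitrary random matrices, and put $J_k=A_{n-1}\cdots A_k$ and $J_n=I$. Let $(\cF_k)$ be a filtration and let $v_k$ be $\cF_{k+1}$-measurable. Then
\[
\Big\|\sum_{k<n}J_{k+1}v_k\Big\|_2\le Ch^{-1/2}\max_k\|v_k\|_2+Ch^{-1}\max_k\|\E[v_k\mid\cF_k]\|_2 .
\]
\end{lemma}

\begin{proof}
Since $\|J_{k+1}\|\le\varrho^{n-1-k}$, the conditional means contribute at most the second term. Let $T_k=\sum_{j=k}^{n-1}(v_j-\E[v_j\mid\cF_j])$, so that $\|T_k\|_2\le\sqrt{n-k}\,\max_j\|v_j\|_2$. Summation by parts writes the rest as $J_1T_0+\sum_{k=1}^{n-1}(J_{k+1}-J_k)T_k$. Here $\|J_{k+1}-J_k\|\le Ch\varrho^{n-1-k}$ pathwise. To conclude, note that $\varrho^{n-1}\sqrt n+h\sum_{j\ge1}\varrho^{j-1}\sqrt j\le Ch^{-1/2}$.
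\end{proof}

\begin{proof}[Proof of Theorem \ref{th:var}]
Let $\omega_k$ be the randomness of step $k$, and let $\psi_k$ and $e_k$ be the corresponding maps. For $\lambda\in[0,1]$ define
\[
y_0=X_{-n(h)h},\qquad y_{k+1}=\psi_k(y_k)+\lambda e_k(y_k).
\]
For $\lambda=0$ this is the stationary solution. For $\lambda=1$ it is the scheme, started from a sample of $\pi$. Put
\[
\bar w=\sup_\lambda\max_{k\le n(h)}\cW_2(\Law y_k,\pi)<\infty,\qquad\kappa=h^{5/2}\sqrt d+h\bar w .
\]
Fix $\lambda$ and $n\le n(h)$, and write $e_k$ for $e_k(y_k)$. Let $A_k\in\mathcal A$ be the Jacobian of step $k$, and let $v_k=\E[e_k\mid y_k,y_{k+1}]$. Then
\[
\partial_\lambda y_n=\sum_{k<n}J_{k+1}e_k=V+R,\qquad V=\sum_{k<n}J_{k+1}v_k,\quad R=\sum_{k<n}J_{k+1}(e_k-v_k).
\]

\emph{Forward part.} Let $\cF_k=\sigma(y_0,\omega_0,\dots,\omega_{k-1})$. Then $\E[v_k\mid\cF_k]=\E[e_k\mid y_k]$. Lemma \ref{lem:step}(a),(c) and Lemma \ref{lem:sum} give $\|V\|_2\le Ch^{-1/2}\kappa$.

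\emph{Backward part.} The $\sigma$-fields $\cG_k=\sigma(y_0,\dots,y_k,\omega_k,\dots,\omega_{n-1})$ decrease with $k$. Both $J_{k+1}$ and $y_n$ are $\cG_{k+1}$-measurable, and $e_k$ is $\cG_k$-measurable. Independence of the steps gives $\E[e_k\mid\cG_{k+1}]=v_k$. So the terms of $R$ are backward martingale differences, and $\E[R\mid y_n]=0$.

\emph{The law.} As $\lambda$ varies, $\Law y_n$ solves the continuity equation with velocity $\E[\partial_\lambda y_n\mid y_n]=\E[V\mid y_n]$. Its speed in $\cW_2$ is at most the $L^2$ norm of this velocity \cite[Theorem 8.3.1]{AGS}. Therefore
\[
\bar w\le Ch^{-1/2}\kappa=Ch^2\sqrt d+Ch^{1/2}\bar w .
\]
For small $h_*$ this yields $\bar w\le Ch^2\sqrt d$ and $\kappa\le Ch^{5/2}\sqrt d$.

\emph{The observable.} The vector $p_k=J_{k+1}^\top\nabla g(y_n)$ is a function of $y_{k+1}$ and of later steps, and $|p_k|\le\varrho^{n-1-k}$. Orthogonality of the backward differences and Lemma \ref{lem:step}(b) give
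\[
\|\nabla g(y_n)\cdot R\|_2^2=\sum_k\|p_k\cdot(e_k-v_k)\|_2^2\le\sum_k\|p_k\cdot e_k\|_2^2\le Ch^{-1}(\kappa^2+h^3).
\]
Hence $\|\partial_\lambda g(y_n)\|_2\le C(h+h^2\sqrt d)$, and we integrate over $\lambda$.

Finally, moving the starting point of the scheme from $y_0$ to the origin changes its endpoint by at most $\varrho^{n(h)}|y_0|\le h^2|y_0|$. By \eqref{eq:mom}, this is at most $Ch^2\sqrt d$ in $L^2$.
\end{proof}

\subsection{Choice of parameters}

\begin{theorem}\label{th:cost}
For every $d\ge1$ and $0<\varepsilon\le1$, the estimator \eqref{eq:est} can be tuned to be a quadrature rule with error at most $\varepsilon$ and cost at most
\[
C\,d^{1/4}\varepsilon^{-2}\log^5(2d).
\]
There is also an estimator of expected cost at most $Cd^{1/4}\log^5(2d)$ that has mean exactly $\pi(g)$ and variance at most $C$, for all admissible $b$ and $1$-Lipschitz $g$.
\end{theorem}

\begin{proof}
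Take $h_0=h_*d^{-1/4}$. By Theorem \ref{th:var} and \eqref{eq:mom}, the bias at level $\ell$ is at most $C4^{-\ell}$, $\Var\delta_0\le C$, and $\|\delta_\ell\|_2\le C2^{-\ell}$ for $\ell\ge1$. One copy of $\delta_\ell$ costs at most $C2^\ell(1+\ell)^5d^{1/4}\log^5(2d)$. Choose the least $\ell_*$ for which the bias bound is at most $\varepsilon/2$, and $N_\ell=\lceil C\varepsilon^{-2}2^{-3\ell/2}\rceil$. Then the variance is at most $\varepsilon^2/2$, and
\[
\sum_{\ell\le\ell_*}N_\ell\,2^\ell(1+\ell)^5\le C\varepsilon^{-2}+C4^{\ell_*}\le C\varepsilon^{-2}.
\]
For the second claim we use the randomisation of Rhee and Glynn \cite{RG}. Draw an independent level $\mathsf L$ with $\PP(\mathsf L\ge\ell)=2^{-3\ell/2}$, and return $\sum_{\ell\le\mathsf L}2^{3\ell/2}\delta_\ell$. The term of index $\ell\ge1$ has mean $\E\delta_\ell$ and $L^2$ norm at most $C2^{-\ell/4}$. These norms are summable, and so are the expected costs of the terms.
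\end{proof}

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $m\le\frac12$ and $L\ge\frac32$. There are universal constants $c,d_0>0$ such that the following hold for $d\ge d_0$.
\begin{itemize}
\item[(i)] If $\exp(-d^{1/50})\le\varepsilon\le\frac12$, every quadrature rule with error at most $\varepsilon$ has cost
\[
N\ge c\,d^{1/4}\varepsilon^{-2}/\log^{12}(d/\varepsilon).
\]
\item[(ii)] Every randomised algorithm that estimates the mean of the last coordinate under $\pi$ with root mean square error at most $\frac12$, for all admissible $b$, needs at least $c\,d^{1/4}/\log^{10}d$ drift evaluations in the worst case.
\end{itemize}
Both statements hold already for admissible drifts such that $b(x)+x$ is $\frac12$-Lipschitz.
\end{theorem}

The hard drift is the sum of a slowly varying field and a rapidly varying one. The SDE averages out the rapid field. To reproduce the slow field without an excess of the rapid one, an algorithm must average about $d^{1/4}$ nearby evaluations. The directions in which this excess shows up change from place to place, so the work must be repeated in each region. Zhou and Suzuki \cite{ZS} also use Gaussian fields on several scales and a test that depends on the instance, for a single sample with a gradient drift.

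\subsection{The hard drifts}

In this section all constants are universal. We may assume $N\le d^{1/4}\varepsilon^{-2}$. Put
\begin{gather*}
D=\lfloor(d-1)/2\rfloor,\qquad\Lambda=\log(d\varepsilon^{-2}),\qquad r=\Lambda^{-3/2},\qquad\delta=D^{-1/8},\\
\alpha=c_*r/\Lambda,\qquad\beta=c_*\delta/\Lambda,\qquad\eta=e^{-C_0\Lambda},\qquad R=C_1\sqrt D/\Lambda,\qquad n_0=\lfloor c_2D^{1/4}\Lambda^{-10}\rfloor .
\end{gather*}
The constants are fixed in this order: $c_*$ small, $C_0$ large, $C_1$ large, $c_2$ small. For large $d$ we have $\log d\le\Lambda\le3d^{1/50}$, $2N\le e^\Lambda$, $\delta\le r$ and $n_0\ge1$. ``With high probability'' means with probability $1-o(1)$ as $d\to\infty$, uniformly in $\varepsilon$ and in the rule.

Let $k_s(x,x')=\exp(-|x-x'|^2/(2s^2D))$ on $\R^D$. Write $k_s(x,x')=\langle\Phi_s(x),\Phi_s(x')\rangle$, with unit vectors $\Phi_s(x)$ in a Hilbert space $\cH_s$. Note that
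\begin{equation}\label{eq:far}
k_\delta(x,x')\le k_r(x,x')\le e^{-C_1^2\Lambda/2}\qquad\text{if }|x-x'|\ge R .
\end{equation}
Let $A,G:\R^D\to\R^D$ and $\Theta:\R^D\to\R^{D\times D}$ be centred Gaussian fields whose entries are all independent. The entries of $A$, $G$ and $\Theta$ have covariances $k_r$, $k_\delta$ and $k_r/D$, respectively. Define
\[
F(x)=\alpha A(x)+\beta\,\Theta(x)G(x).
\]
Let $\mathbb B\subset\mathbb B'$ be the centred balls of radii $2\sqrt D$ and $3\sqrt D$, and let $\Pi$ be the projection onto $\mathbb B$. With high probability, on $\mathbb B'$ and for $j=0,1,2$,
\begin{equation}\label{eq:dudley}
\|\nabla^jA\|\le\frac{C\sqrt{D\Lambda}}{(r\sqrt D)^j},\qquad
\|\nabla^jG\|\le\frac{C\sqrt{D\Lambda}}{(\delta\sqrt D)^j},\qquad
\|\nabla^j\Theta\|\le\frac{C\sqrt\Lambda}{(r\sqrt D)^j}.
\end{equation}
Indeed, consider $(\delta\sqrt D)^j\,u\cdot\nabla^jG(x)[v_1,\dots,v_j]$, indexed by $x\in\mathbb B'$ and unit vectors $u,v_i$. This Gaussian process has bounded variance. Its covering numbers at radius $t\le1$ in the canonical metric are at most $(C/(\delta t))^{4D}$. Dudley's bound and Gaussian concentration \cite{Ver} give the estimate for $G$, and the other two fields are treated in the same way. For small $c_*$, \eqref{eq:dudley} implies $|F|\le\sqrt D/2$, $\|\nabla F\|\le\frac15$ and $\|\nabla^2F\|\le1$ on $\mathbb B'$.

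The field $F$ is analytic, so exact values would allow extrapolation over long distances. We prevent this by a small perturbation. Take the standard (Freudenthal) triangulation of the grid $\eta\mathbb Z^D$, with hat functions $\lambda_v$. With independent $\xi_v\sim\mathcal N(0,I_D)$, set
\[
\tilde F(x)=\sum_v\lambda_v(x)\big(F(v)+\eta^{3/2}\xi_v\big),\qquad x\in\mathbb B .
\]
On each simplex, the partial derivatives of $\tilde F$ are difference quotients along edges of length $\eta$. With high probability, $\max_{v\in\mathbb B'}|\xi_v|\le C\sqrt{C_0D\Lambda}$. So for large $C_0$, with high probability, $\tilde F$ is $\frac14$-Lipschitz and $|\tilde F-F|\le1$ on $\mathbb B$.

On $\R^d=\R^D\times\R^D\times\R^{d-2D}$ we use the drift
\begin{equation}\label{eq:hard}
b(x,y,z)=\big(-x,\ -y+\tilde F(\Pi x),\ -z\big).
\end{equation}
It is admissible with high probability. On other drifts we let the rule behave arbitrarily within its budget.

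\subsection{Where the invariant measure lies}

Let $\cT$ be the set of pairs $(x,y)$ such that
\[
\tfrac34\sqrt D\le|x|,|y|\le\tfrac32\sqrt D,\qquad\langle A(x),y\rangle\ge\tfrac15\alpha r^2D,\qquad|\Theta(x)^\top y|\le|y|+\Lambda^2 .
\]
Define the $\frac14$-Lipschitz function $\chi=\min\{1,(5-\operatorname{dist}(\cdot,\cT))_+/4\}$ of $(x,y)$. Call a point \emph{active} if $\chi>0$ there. Under \eqref{eq:dudley}, active points satisfy
\begin{equation}\label{eq:active}
\tfrac12\sqrt D\le|x|,|y|\le2\sqrt D,\qquad\langle A(x),y\rangle\ge\tfrac16\alpha r^2D,\qquad|\Theta(x)^\top y|\le|y|+C\Lambda^2 .
\end{equation}
Here we used $\sqrt\Lambda/r=\Lambda^2$ and $\Lambda^2\sqrt D=o(\alpha r^2D)$.

\begin{lemma}\label{lem:typ}
With high probability, the invariant measure for \eqref{eq:hard} satisfies $\pi(\chi=1)=1-o(1)$.
\end{lemma}

\begin{proof}
The first block is a stationary Ornstein--Uhlenbeck process $X$. Put $x_s=\Pi X_{-s}$. At time $0$ the second block equals $\xi+\int_0^\infty e^{-s}\tilde F(x_s)\,ds$, with an independent $\xi\sim\mathcal N(0,I_D)$. With high probability it is within distance $1$ of
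\[
y=\xi+\alpha\bar A+\beta V,\qquad\bar A=\int_0^\infty e^{-s}A(x_s)\,ds,\quad V=\int_0^\infty e^{-s}\Theta(x_s)G(x_s)\,ds .
\]
It suffices to show that $(X_0,y)\in\cT$ with high probability, jointly over the fields and the process. Below, $O_P(a)$ denotes a variable whose ratio to $a$ is tight.

Let $v=2(1-e^{-|s-t|})$. Then
\[
\E k_\delta(X_{-s},X_{-t})=\Big(1+\frac v{\delta^2D}\Big)^{-D/2}\le\Big(1+\frac v{4\delta^2}\Big)^{-2}.
\]
Also $\PP(X_0\notin\mathbb B)\le e^{-D/2}$. Hence $\E|V|^2\le D\iint e^{-s-t}\,\E k_\delta(x_s,x_t)\,ds\,dt\le CD\delta^2$, and so $\beta^2|V|^2=O_P(\sqrt D)$.

Given $X$, the vector $y_0=\xi+\alpha\bar A$ is an isotropic Gaussian with variance in $[1,1+\alpha^2]$, independent of $(\Theta,G)$. This gives the conditions on $|X_0|$ and $|y|$. Let $Q=\Theta(x_0)\Theta(x_0)^\top-I$, so that $\|Q\|=O_P(1)$. Given $y_0$, the variable $D|\Theta(x_0)^\top y_0|^2/|y_0|^2$ is chi-squared with $D$ degrees of freedom. Therefore
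\[
y^\top Qy=y_0^\top Qy_0+2\beta y_0^\top QV+\beta^2V^\top QV=O_P(\sqrt D).
\]
This gives $|\Theta(x_0)^\top y|-|y|=O_P(1)$.

Finally, $\langle A(x_0),y\rangle=\alpha\bar kD+O_P(\sqrt D)$, where $\bar k=\int_0^\infty e^{-s}k_r(x_0,x_s)\,ds$. Jensen's inequality on $[0,r^2]$ gives
\[
\bar k\ge r^2e^{-r^2-Z/2},\qquad Z=\frac1{r^4D}\int_0^{r^2}|X_0-X_{-s}|^2ds .
\]
The variable $Z$ is an average of $D$ independent variables with mean at most $1$ and bounded variance. So $Z\le2$, and hence $\bar k\ge r^2/4$, with high probability.
\end{proof}

\subsection{The cost of an active node}

We use a standard fact about adaptive Gaussian observations, which follows by induction on their number.

\medskip\noindent\textbf{(G)} Let $\Gamma$ be a vector of $D$ independent isonormal processes on a Hilbert space. Suppose that each $\varphi_i$ is a function of $\Gamma(\varphi_1),\dots,\Gamma(\varphi_{i-1})$, and let $o_i$ be the Gram--Schmidt vectors of the $\varphi_i$. Then $\Gamma(o_i)$ is $\mathcal N(0,I_D)$ given the past. Given all the observations, $\Gamma$ keeps its original law on the orthogonal complement of the $\varphi_i$.
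\medskip

Let $\nu=\eta^2$, and let $\gamma_i,\zeta_i$ be independent $\mathcal N(0,I_D)$ vectors. The \emph{perturbed oracle} answers its $i$-th query $x_i\in\mathbb B'$ with
\[
O_i=\alpha A(x_i)+\beta\,\Theta(x_i)G_i+\nu\zeta_i,\qquad G_i=G(x_i)+\nu\gamma_i .
\]

\begin{lemma}\label{lem:sim}
A rule with $N$ exact evaluations of \eqref{eq:hard} can be simulated with $2N$ queries to the perturbed oracle. The simulation changes the joint law of $(A,\Theta,G)$ and the nodes by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
The $i$-th evaluation reveals $\tilde F(p_i)$ for some $p_i\in\mathbb B$. Apply Gram--Schmidt to the vectors $(\lambda_v(p_i))_v$. If the $i$-th vector lies in the span of the earlier ones, the answer is already known. Otherwise let $u$ be the new unit vector. The new information is $\sum_vu_v(F(v)+\eta^{3/2}\xi_v)$. By (G), its law given $F$ and the past is $\mathcal N(\sum_vu_vF(v),\eta^3I)$.

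Link two evaluations if the supports of their vectors meet. Different connected components span orthogonal spaces. So $u$ is supported on at most $N(D+1)$ vertices, all within $2N\eta\sqrt D$ of $p_i$. Under \eqref{eq:dudley}, Taylor's formula gives
\[
\sum_vu_vF(v)=\Big(\sum_vu_v-1\Big)F(p_i)+F\Big(p_i+\sum_vu_v(v-p_i)\Big)+\mathcal O(e^{C\Lambda}\eta^2),
\]
with $C$ independent of $C_0$. The simulator queries the two points on the right, forms this combination of the answers, and adds fresh $\mathcal N(0,\eta^3I)$ noise.

Condition on the fields and on all $\gamma_i,\zeta_i$. With high probability, the error of each answer is at most $e^{C\Lambda}\eta^2$, wherever it is queried. Then the true and simulated conditional laws differ by at most $e^{C\Lambda}\eta^{1/2}$ in total variation at each step. For large $C_0$, the sum over $N$ steps is $o(1)$.
\end{proof}

In the next two lemmas, an arbitrary adaptive algorithm queries the perturbed oracle at $x_1,\dots,x_{2N}$. For $x\in\R^D$, put $I(x)=\{i:|x_i-x|\le R\}$ and $I'(x)=\{i:|x_i-x|\le2R\}$. We first show that the rapid field cannot be cancelled in a lightly queried region, even if $N$ is far larger than $D$.

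\begin{lemma}\label{lem:rip}
With high probability, for all $x$ with $|I'(x)|\le n_0$ and all real numbers $a_i$,
\[
\Big|\sum_{i\in I(x)}a_iG_i\Big|^2\ge\frac D{16\,n_0}\Big(\sum_{i\in I(x)}a_i\Big)^2 .
\]
\end{lemma}

\begin{proof}
Condition on $A$, $\Theta$, the $\zeta_i$ and the randomness of the algorithm. Then $G_i=\Gamma(\varphi_i)$ as in (G), where $\varphi_i=(\Phi_\delta(x_i),\nu\mathbf e_i)\in\cH_\delta\oplus\R^{2N}$. Let $P$ be the projection onto the span of all the $\varphi_i$. Their Gram matrix $K$ satisfies $\nu^2I\preceq K\preceq(2N+1)I$.

Fix a unit vector $w\in\R^{2N}$ and put $u=(0,w)$. In the sum $\Gamma(Pu)=\sum_i\langle u,o_i\rangle\Gamma(o_i)$, each coefficient is determined by the earlier observations. So the sum can be realised as a $D$-dimensional Brownian motion at time
\[
|Pu|^2=\nu^2w^\top K^{-1}w\in[e^{-C\Lambda},1].
\]
Outside an event of probability $C\Lambda e^{-cD}$, Brownian motion has norm at least $\frac12\sqrt{Dt}$ at every time $t$ of this interval. To see this, use Gaussian concentration on a geometric grid of ratio $1.01$.

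Take a union bound over an $e^{-C'\Lambda}$-net of the unit vectors with at most $n_0$ nonzero entries. The net has $e^{\mathcal O(n_0\Lambda)}=e^{o(D)}$ elements. Also, with high probability, $\Gamma$ has norm at most $(\sum_i|\Gamma(o_i)|^2)^{1/2}\le e^{2\Lambda}$ on the range of $P$. For large $C'$ we conclude that, with high probability,
\begin{equation}\label{eq:sparse}
|\Gamma(P(0,w))|\ge\tfrac13\sqrt D\,|P(0,w)|\quad\text{for all $w$ with at most $n_0$ nonzero entries.}
\end{equation}

Now let $a$ be supported on $I(x)$, and put $v=\sum_ia_i\varphi_i$. Then $|v|\ge\nu|a|$. Moreover $v=P(0,Ka/\nu)$, because both sides have the same inner product with every $\varphi_j$. By \eqref{eq:far}, deleting the entries of $Ka/\nu$ outside $I'(x)$ changes this vector by at most $e^{C\Lambda-C_1^2\Lambda/2}|v|$, with $C$ independent of $C_1$. So for large $C_1$, \eqref{eq:sparse} gives $|\Gamma(v)|\ge\frac14\sqrt D\,|v|$.

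It remains to bound $|v|$, which we do by an inequality of Vyb\'iral \cite{Vyb}. Since $k_\delta=k_{\sqrt2\delta}^2$, the operator $T=\sum_ia_i\,\Phi_{\sqrt2\delta}(x_i)\otimes\Phi_{\sqrt2\delta}(x_i)$ has squared Hilbert--Schmidt norm $\sum_{ij}a_ia_jk_\delta(x_i,x_j)\le|v|^2$. Its trace is $\sum_ia_i$ and its rank is at most $n_0$. Hence $|v|^2\ge(\sum_ia_i)^2/n_0$.
\end{proof}

\begin{lemma}\label{lem:node}
Suppose that the algorithm then selects at most $N$ nodes. With high probability, every active node $(x,y,z)$ has $|I'(x)|>n_0$.
\end{lemma}

\begin{proof}
This time condition on $G$, the $\gamma_i$ and the randomness of the algorithm. The rows of $(A,\sqrt D\,\Theta,(\zeta_i)_i)$ form a process $\Gamma$ as in (G), on $\cH_r\oplus(\cH_r\otimes\R^D)\oplus\R^{2N}$. We have
\[
O_i=\Gamma(\varphi_i),\qquad\varphi_i=\big(\alpha\Phi_r(x_i),\ \beta D^{-1/2}\Phi_r(x_i)\otimes G_i,\ \nu\mathbf e_i\big).
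\]
Let $K\succeq\nu^2I$ be the Gram matrix of these vectors. Condition also on all the answers, which fixes the nodes. With high probability, all $|O_i|$ and $|G_i|$ are at most $e^\Lambda$.

For a node with $y\ne0$, put $\hat y=y/|y|$, $k_i=k_r(x,x_i)$ and $a_i=k_i\sum_j(K^{-1})_{ij}\langle O_j,\hat y\rangle$. By (G), $\langle A(x),\hat y\rangle$ is Gaussian, with mean $\alpha\sum_ia_i$ and variance at most $1$. Likewise $\sqrt D\,\Theta(x)^\top\hat y$ has law $\mathcal N(\mu,I-Q)$, where
\[
\mu=\frac\beta{\sqrt D}\sum_ia_iG_i,\qquad Q=\frac{\beta^2}D\sum_{ij}k_ik_j(K^{-1})_{ij}G_iG_j^\top,\qquad0\preceq Q\preceq I .
\]
For large $C_1$, \eqref{eq:far} gives $\sum_{i\notin I(x)}|a_i|(1+|G_i|)\le1$. It also gives $u^\top Qu\le1/D$ for unit vectors $u$ orthogonal to all $G_i$ with $i\in I(x)$. Thus $\tr Q\le|I(x)|+1$. By Gaussian concentration, outside an event of conditional probability $Ce^{-2\Lambda}$,
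\[
\langle A(x),\hat y\rangle\le\alpha\sum_ia_i+C\sqrt\Lambda,\qquad
D|\Theta(x)^\top\hat y|^2\ge\tfrac12|\mu|^2+D-|I(x)|-C\sqrt{D\Lambda}.
\]
With high probability these bounds hold at all nodes.

Suppose that an active node has $|I'(x)|\le n_0$. By \eqref{eq:active}, $\langle A(x),\hat y\rangle\ge\alpha r^2\sqrt D/12$, which is much larger than $\sqrt\Lambda$. Also $D|\Theta(x)^\top\hat y|^2\le D+C\Lambda^2\sqrt D$. Therefore
\[
\sum_{i\in I(x)}a_i\ge c\,r^2\sqrt D,\qquad\frac{\beta^2}D\Big|\sum_{i\in I(x)}a_iG_i\Big|^2\le C\Lambda^2\sqrt D .
\]
Lemma \ref{lem:rip} now gives $n_0\ge c\beta^2r^4\sqrt D/\Lambda^2=c\,c_*^2D^{1/4}\Lambda^{-10}$. This is false for small $c_2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Among the $x$-components of the active nodes, choose a maximal set with pairwise distances greater than $4R$. Call its elements \emph{centres}. The sets $I'(x)$ of different centres are disjoint. So Lemmas \ref{lem:sim} and \ref{lem:node} give the following for the original rule, with high probability:
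\begin{equation}\label{eq:cover}
\text{there are fewer than $2N/n_0$ centres, and each active $x$ is within $4R$ of a centre.}
\end{equation}
If $2N\le n_0$, then with high probability no node is active. The rule then cannot distinguish $g=\chi$ from $g=-\chi$, and its error is at least $1-o(1)$ by Lemma \ref{lem:typ}. Hence $2N>n_0$.

\paragraph{Part (i).} We hide independent signs in cells of the $x$-space, following Bakhvalov \cite{Bak}. Let $K=\lceil C_3\sqrt\Lambda\,N/n_0\rceil$ with a large constant $C_3$, so that $10\le K\le e^{2\Lambda}$. Define $u_*\in[1,2\sqrt\Lambda]$ by $\PP(\mathcal N(0,1)>u_*)=1/K$. The Gaussian hazard rate at $u\ge0$ is at most $u+1$. So $e^{-u_*^2/2}\le C\sqrt\Lambda/K$, and for $\theta=c/\sqrt\Lambda$ with small $c$ we have $\PP(\mathcal N(0,1)>u_*+\theta)\ge0.9/K$.

Draw independent vectors $a_j\sim\mathcal N(0,I_D)$ and uniform signs $s_j$, for $j\le K$. Set
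\[
u_j(x)=\frac{\langle a_j,x\rangle}{\max(|x|,\sqrt D/2)},\qquad
g_j=\min\Big\{\big(u_j-\max\{u_*,\max_{i\ne j}u_i\}\big)_+,\ \theta\chi\Big\},\qquad
g=\frac18\sum_js_jg_j .
\]
Let $E_1$ be the event that $|a_j|^2\le D(1+1/\Lambda)$ for all $j$. It has high probability. On $E_1$ the $g_j$ are $8$-Lipschitz and positive on disjoint sets, so $g$ is $1$-Lipschitz. Let $J$ be the set of $j$ such that $u_j>u_*$ at some active node. The output of the rule does not depend on the signs outside $J$.

Let $E_0$ be the event that $\tilde F$ is $\frac14$-Lipschitz, $b$ is admissible, $\pi(\chi=1)\ge0.9$ and \eqref{eq:cover} holds. It has high probability. Condition on the fields, the drift and the randomness of the rule, within $E_0$. The nodes are now fixed, and the $a_j$ are independent of them. At each point where $\chi=1$, the $u_j$ are independent standard Gaussians. Hence
\begin{equation}\label{eq:mass}
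\E\sum_j\pi(g_j)\ge0.9\,\theta\cdot K\cdot\frac{0.9}K\Big(1-\frac1K\Big)^{K-1}\ge\frac\theta4 .
\end{equation}

Next condition on a value of $|a_j|$ allowed by $E_1$. The spherical cap bound gives $\PP(\langle a_j,v\rangle>t)\le\exp\big(-t^2/(2(1+1/\Lambda)|v|^2)\big)$ for $t\ge0$. The direction of an active $x$ differs from that of its centre by at most $8R/\sqrt D=C/\Lambda$. So, outside an event of probability $o(1)$, the value of $u_j$ at each active node is within $C/\sqrt\Lambda$ of its value at the centre. At a given centre, $u_j>u_*-C/\sqrt\Lambda$ has probability at most $Ce^{-u_*^2/2}$. For large $C_3$ it follows that
\[
\PP\big(j\in J\bigm||a_j|\big)\le\frac{2N}{n_0}\cdot\frac{C\sqrt\Lambda}K+o(1)\le\frac1{10}.
\]
We have $\pi(g_j)\le\theta\,\pi(u_j>u_*)$. The $x$-marginal of $\pi$ is standard Gaussian, so this bound depends only on $|a_j|$. Its mean is at most $\theta/K$. Thus $\E[1_{E_1}\sum_{j\in J}\pi(g_j)]\le\theta/10$. Combine this with \eqref{eq:mass} and $\sum_j\pi(g_j)\le\theta$, and remove the conditioning. We get
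\[
\E\Big[1_{E_0\cap E_1}\sum_{j\notin J}\pi(g_j)\Big]\ge\frac\theta{10}.
\]
Average the squared error over the signs outside $J$, and apply Cauchy--Schwarz:
\[
\varepsilon^2\ge\frac1{64}\,\E\Big[1_{E_0\cap E_1}\sum_{j\notin J}\pi(g_j)^2\Big]\ge\frac{c\,\theta^2}K\ge\frac{c\,n_0}{\Lambda^{3/2}N}.
\]
So $N\ge c\,d^{1/4}\varepsilon^{-2}\Lambda^{-12}$, as claimed.

\paragraph{Part (ii).} Take $\varepsilon=\frac12$, and add $s\chi(x,y)$ to the last coordinate of \eqref{eq:hard}, where $s\in\{-1,0,1\}$. With high probability the new drift is admissible, and its sum with the identity is $\frac12$-Lipschitz. The last coordinate has stationary mean $s\,\pi(\chi)$. Run an algorithm with $N\le n_0/2$ evaluations on the drift with $s=0$, and treat its evaluation points as nodes. By \eqref{eq:cover}, with high probability none is active. In that case the runs for $s=1$ and $s=-1$ coincide. By Lemma \ref{lem:typ}, the average mean square error is then at least $1-o(1)>\frac14$. \qed

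\section{MLMC with stochastic drifts}\label{sec:sg}

Suppose now that each evaluation at $x$ returns $b(x)+\zeta$, as in SGLD. Given the earlier answers and all the randomness of the algorithm, we assume that
\begin{equation}\label{eq:noise}
\E\zeta=0,\qquad\E|\zeta|^2\le\sigma^2 .
\end{equation}
The error of a rule now includes a supremum over all such noises. We do not couple the noise between levels.

\begin{theorem}\label{th:sg}
Under \eqref{eq:noise}, for all $d\ge1$ and $0<\varepsilon\le\frac12$, the estimator \eqref{eq:est} can be tuned to have error at most $\varepsilon$ and cost at most
\[
C\,(d^{1/4}+\sigma^2)\,\varepsilon^{-2}\log^7\big((2+\sigma)d/\varepsilon\big).
\]
Under the assumptions of Theorem \ref{th:lower}(i), every quadrature rule with error at most $\varepsilon$ has cost at least $c\,(d^{1/4}+\sigma^2)\varepsilon^{-2}/\log^{12}(d/\varepsilon)$.
\end{theorem}

\begin{proof}
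Let $\tilde x_k$ and $x_k$ be the noisy and the noiseless scheme, with the same Brownian motion and the same rules. Write $\tilde x_{k+1}=S_k(\tilde x_k)+v_k$. Then $v_k$ is the sum of the centred term $h\sum_jw_j\zeta_j$, from the last line of \eqref{eq:scheme}, and a term of $L^2$ norm at most $Ch^2\sigma$, from the first two lines. Hence $\|v_k\|_2\le Ch\sigma$, and its mean given the earlier steps has norm at most $Ch^2\sigma$.

We have $S_k(\tilde x_k)-S_k(x_k)=A_k(\tilde x_k-x_k)$ for some $A_k\in\mathcal A$. For smooth $b$, take an average of Jacobians. In general, mollify and use the compactness of $\mathcal A$. Lemma \ref{lem:sum} gives $\|\tilde x_n-x_n\|_2\le C\sigma\sqrt h$.

Take $h_0=h_*/(d^{1/4}+\sigma^2)$. With Theorem \ref{th:var}, we get $\|g(\tilde x^{h_\ell})-g(X_0)\|_2\le C2^{-\ell/2}$. The choices $\ell_*=\lceil2\log_2(C/\varepsilon)\rceil$ and $N_\ell=\lceil C\ell_*\varepsilon^{-2}2^{-\ell}\rceil$ give error at most $\varepsilon$. The cost is at most $C\ell_*^2\varepsilon^{-2}h_0^{-1}\log^5(1/h_{\ell_*})$, which proves the upper bound.

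Exact evaluations satisfy \eqref{eq:noise}, so Theorem \ref{th:lower} gives the first term of the lower bound. For the second, take $b_\pm(x)=-x\pm2\varepsilon\mathbf e_1$ and $g(x)=x_1$, with $\mathcal N(0,\sigma^2)$ noise in the first coordinate. By Chebyshev's inequality, the sign of the output identifies the drift with probability at least $\frac34$. The laws of the two transcripts have relative entropy at most $8N\varepsilon^2/\sigma^2$. Pinsker's inequality gives $N\ge\sigma^2/(16\varepsilon^2)$.
\end{proof}

\begin{remark}
We do not know whether the product $d^{1/4}\varepsilon^{-2}$ remains necessary for methods that use values of $g$ to choose further points. The lower bounds count evaluations of $b$, and do not cover an oracle for products $\nabla b(x)^\top v$. We have not optimised the logarithms or the dependence on $m$ and $L$, and we have not tested the scheme numerically.
\end{remark}

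\end{document}
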